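\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Bounds for the Block Entropy of a Stationary Process in
  Terms of Its Ergodic Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  D\k{e}bowski bounded the block entropy $H(X_1^n)$ of a stationary
  process over $q$ symbols in terms of the average block entropy
  $H(X_1^k|\I)$ of its ergodic components. We determine how large
  $H(X_1^n)-(n/k)H(X_1^k|\I)$ can be for a fixed $q$ and
  $k\to\infty$. For $n\ge q^k$, the supremum is of order
  $q^k/k+\log n$. We find its exact asymptotics for all $n\ge k$
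  outside the window $n/q^k=k^{1+o(1)}$. The coefficient of $q^k/k$
  grows until $n\approx 1.338\,q^k$, remains at about $0.5802$ while
  $n/q^k=o(k/\log^3k)$, and falls to $1/2$ once
  $n/q^k\ge k^{1+\epsilon}$. The coefficient of $\log n$ is $(q-1)/2$.
  In the same ranges, if also $n\ge 2k$ and $\log n=o(q^k/k)$, we show
  that the plug-in estimator with overlapping blocks is asymptotically
  optimal among all estimators of the entropy rate $h$, including the
  constant. The criterion is how far the expectation can fall outside
  the interval $[h,H(X_1^k)/k]$ for an arbitrary stationary ergodic
  process.
\end{abstract}

\section{Results}
\label{secResults}

For IID data over $S$ symbols, the plug-in estimator of entropy needs
a sample of order $S$, whereas the best estimators need only $S/\log S$
\cite{Valiant,Jiao,WuYang}. A similar logarithmic gain is available for
the entropy rate of reversible Markov chains that do not mix too slowly
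\cite{Han}. General stationary processes were considered by
D\k{e}bowski \cite{Debowski}. He applied the plug-in estimator to
disjoint blocks and, by a coding argument, bounded the block entropy of
a process in terms of that of its ergodic components. He asked whether
a better estimator exists for arbitrary ergodic processes, and
suggested that it would yield a stronger inequality. Here we identify
the best inequality and, for a criterion based on bias, the best
estimator. The two problems turn out to have the same asymptotic value.

Fix an alphabet $\X$ of size $q\ge2$. Logarithms are natural, and $C$
denotes constants that depend only on $q$. For a stationary process
$(X_i)_{i\in\mathbb{Z}}$ over $\X$, write $H(k)=H(X_1^k)$, let $h$ be
the entropy rate, and let $\I$ be the shift-invariant algebra. For
$n\ge k\ge1$, we study
\begin{align}
  \Lambda(n,k)=\sup\left[H(X_1^n)-\frac{n}{k}H(X_1^k|\I)\right],
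\end{align}
where the supremum runs over all stationary processes over $\X$.

Let $\hat H(k,x)$ be the entropy of the empirical distribution of the
$n-k+1$ overlapping $k$-blocks of a word $x\in\X^n$, and put
\begin{align}
  Z(n,k)=\sum_{x\in\X^n}\exp\left(-\frac{n}{k}\hat H(k,x)\right).
\end{align}
Thus $\log Z(n,k)$ is the least constant that must be added to
$(n/k)\hat H(k,x)$ to satisfy the Kraft inequality. The source coding
inequality and the conditional Jensen inequality give, respectively,
\begin{align}
  \label{Basic}
  H(X_1^n)\le\frac{n}{k}\E\hat H(k,X_1^n)+\log Z(n,k),
  \qquad
  \E\hat H(k,X_1^n)\le H(X_1^k|\I)\le H(k).
\end{align}
Hence $\Lambda(n,k)\le\log Z(n,k)$.

The bound on $\Lambda(n,k)$ that follows from
\cite[Theorem 2]{Debowski} contains a term of order $n/k$. More can be
extracted from later work. Han et al.\ \cite[Theorem 2]{Han} bounded
the bias of the empirical entropy rate of a Markov chain, with no
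mixing assumption, by the redundancy of a universal code
\cite{Tatwawadi}. Up to boundary terms, $\hat H(k,x)/k$ is the mean of
the empirical conditional entropies of orders $0,\dots,k-1$, a quantity
studied in compression by Ga\'nczorz \cite{Ganczorz}. Averaging the
redundancy bounds over these orders gives
\begin{align}
  \label{Known}
  \Lambda(n,k)=O\left(\frac{q^k}{k}\log\left(2+\frac{n}{q^k}\right)\right),
  \qquad n\ge q^k,
\end{align}
which is the best bound that we can derive from the literature. We will
see that the two factors in (\ref{Known}) should be added rather than
multiplied.

To state the constants, let $\Pi_y$ be a Poisson variable with mean $y$
and define
\begin{align}
  \psi(y)=\E\left[\Pi_y\log(\Pi_y/y)\right],\qquad\psi(0)=0.
\end{align}
This function describes the bias of the plug-in estimator for IID
samples of size proportional to the alphabet, cf.\ \cite{Paninski}. By
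Lemma \ref{lemPoisson} below, $\psi$ increases up to a point $c_0$ and
then decreases to $1/2$. Numerically, $c_0\approx1.338$ and
$\psi(c_0)\approx0.5802$.

\begin{theorem}
  \label{theoMain}
  For all $n\ge k\ge1$,
  \begin{align}
    \label{Uniform}
    \Lambda(n,k)\le\log Z(n,k)\le C\frac{q^k}{k}+\frac{q-1}{2}\log n.
  \end{align}
  Moreover, let $k\to\infty$, $n=n(k)\ge k$, and $c=n/q^k$.
  \begin{enumerate}
  \item[(a)] If $c\le c_0$ then
    \begin{align}
      \Lambda(n,k)=\frac{n}{k}\left(\frac{\psi(c)}{c}+o(1)\right).
    \end{align}
  \item[(b)] If $c\ge c_0$ and $c=o(k/\log^3k)$ then
    \begin{align}
      \Lambda(n,k)=\left(\psi(c_0)+o(1)\right)\frac{q^k}{k}.
    \end{align}
  \item[(c)] If $c\ge k^{1+\epsilon}$ for a fixed $\epsilon>0$ then
    \begin{align}
      \Lambda(n,k)=\left(\frac12+o(1)\right)\frac{q^k}{k}
      +\frac{q-1}{2}\log n.
    \end{align}
  \end{enumerate}
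  For every $c\ge c_0$, the difference
  $\Lambda(n,k)-\frac{q-1}{2}\log n$ lies between $(1/2-o(1))q^k/k$ and
  $(\psi(c_0)+o(1))q^k/k$.
\end{theorem}

The extremal processes are periodic repetitions of a random word of
length $n$. In case (a), the word is uniformly distributed. In case
(b), we overwrite a uniform word with sparse runs of zeros. The runs
absorb the surplus probability, so that almost every $k$-block has
expected count close to $c_0$, where $\psi$ is largest. In case (c),
the upper bound shows that every such device costs more entropy than it
gains. An extremal word is then IID with a slightly random marginal.

Theorem \ref{theoMain} also identifies the best nonlinear bound of the
kind sought in \cite{Debowski}. Let $n\ge\max(k,q)$, $t\ge0$, and
$k^*=\min(k,\log_qn)$. Then, uniformly in $k$ and $t$,
\begin{align}
  \label{Nonlinear}
  \sup\left\{\frac{H(X_1^n)}{n}:H(X_1^k|\I)\le t\right\}
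  =\min\left(\frac{t}{k^*},\log q\right)+O\left(\frac{1}{\log n}\right).
\end{align}
Indeed, we may assume $t\le k^*\log q$. The upper bound is
(\ref{Uniform}) for block length $j=\lfloor k^*\rfloor$, since
$H(X_1^j|\I)\le t$ and $q^j/j\le Cn/\log n$. For the lower bound, take
the periodic repetition of a uniform word of length $n$ with
probability $t/(k^*\log q)$, and a constant sequence otherwise. Each
periodic component has $k$-block entropy at most $k^*\log q$.

We now turn to estimation. The expectation of an estimator that is
based on $k$-blocks should ideally lie between $h$ and $H(k)/k$. For an
arbitrary function $L:\X^n\to\mathbb{R}$, we measure the violation of
this requirement by
\begin{align}
  \beta(L)=\sup\left[h-\E L(X_1^n)\right]
  +\sup\left[\E L(X_1^n)-\frac{H(k)}{k}\right],
\end{align}
with both suprema taken over stationary ergodic processes over $\X$. If
$L$ is a random lower bound in the sense of \cite{Debowski}, that is,
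$\E L\le H(k)/k$ always, then its worst-case underestimation of $h$ is
at least $\beta(L)$.

\begin{theorem}
  \label{theoEstimator}
  Let $k\to\infty$, $n\ge2k$, and $\log n=o(q^k/k)$. Assume one of the
  conditions (a)--(c) of Theorem \ref{theoMain}. Then
  \begin{align}
    \inf_L\beta(L)\sim\beta\left(\frac{\hat H(k,\cdot)}{k}\right)
    \sim\frac{\Lambda(n,k)}{n}.
  \end{align}
\end{theorem}

For example, fix $0<\delta\le\psi(c_0)/c_0$. The least sample size that
permits $\beta(L)\le\delta/k$ is asymptotic to $\psi(c_0)q^k/\delta$,
and overlapping blocks achieve it. The estimator of \cite{Debowski}
needs $n\ge e^{-\delta}kq^k$, because its block entropy never exceeds
$\log(n/k)$. So that estimator can be improved by a factor of order $k$
in the sample size, and no further. In particular, the additional
logarithmic gain known for IID data is unavailable under this
criterion. Theorem \ref{theoEstimator} concerns expectations only and
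says nothing about variance.

Two questions remain open:
\begin{enumerate}
\item Where exactly in the window $c=k^{1+o(1)}$, and in what manner,
  does the constant fall from $\psi(c_0)$ to $1/2$?
\item What is the order of $\inf_L\beta(L)$ when $\log n$ is much
  larger than $q^k/k$?
\end{enumerate}

Several ingredients of the proofs are classical. The sum $Z(n,k)$ is a
variant of the Shtarkov sum \cite{Shtarkov}. Splitting a likelihood
ratio by Markov orders and counting words with given transition counts
go back to Good \cite{Good} and Whittle \cite{Whittle}. Reading words
along the cycles of a permutation is the idea of Gessel and Reutenauer
\cite{Gessel}. Incompressible words of low empirical entropy are a
standard source of lower bounds, cf.\ \cite{Gagie}.

Sections \ref{secUpper} and \ref{secLower} contain the upper and lower
bounds of Theorem \ref{theoMain}. Theorem \ref{theoEstimator} is proved
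in Section \ref{secEstimator}.

\section{Proof of Theorem \ref{theoMain}: Upper Bounds}
\label{secUpper}

We will bound $Z(n,k)$ by an exponential moment for a random
permutation. In that model, the counts of longer blocks arise from the
counts of shorter blocks through independent contingency tables. Only
the last few block lengths contribute to the main term, and we compare
their counts with Poisson variables.

\subsection{Three lemmas}

For $x,y\ge0$, let $d(x,y)=x\log(x/y)-x+y$, with $d(0,y)=y$ and
$d(x,0)=\infty$ for $x>0$. This function is convex in $x$ and
positively homogeneous, and for $y>0$ it satisfies
\begin{align}
  \label{Hellinger}
  (\sqrt x-\sqrt y)^2\le d(x,y)\le(x-y)^2/y.
\end{align}
Note that $\psi(y)=\E d(\Pi_y,y)$. Put $s(i)=i!\,(e/i)^i$ and $s(0)=1$,
so that $\sqrt{i+1}\le s(i)\le e\sqrt{i+1}$. The integers $i$ with a
given value of $\lfloor\sqrt i\rfloor$ contribute at most $3$ to
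$\sum_i1/s(i)$. Hence (\ref{Hellinger}) yields
\begin{align}
  \label{Lattice}
  \sum_{i\ge0}\frac{e^{-\delta d(i,y)}}{s(i)}\le\frac{C}{\delta},
  \qquad 0<\delta\le1,\ y\ge0.
\end{align}

\begin{lemma}
  \label{lemPoisson}
  We have $\E e^{d(\Pi_y,y)/2}\le C$ and, for $0\le\lambda\le1/4$,
  \begin{align}
    \label{PoissonMoment}
    \log\E e^{\lambda d(\Pi_y,y)}\le\lambda\psi(y)+C\lambda^2.
  \end{align}
  The function $\psi$ is continuous, takes values in $[0,1]$, tends to
  $1/2$ at infinity, and satisfies
  \begin{align}
    \label{SmallY}
    0\le\psi(y)/y+\log y\le y.
  \end{align}
  For some $c_0>0$, it is increasing and concave on $[0,c_0]$ and
  strictly decreasing on $[c_0,\infty)$.
\end{lemma}

\begin{IEEEproof}
  Since $P(\Pi_y=i)=e^{-d(i,y)}/s(i)$, the first claim follows from
  (\ref{Lattice}). It implies (\ref{PoissonMoment}) because
  $e^{\lambda d}\le1+\lambda d+C\lambda^2e^{d/2}$. The bounds
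  $0\le\psi\le1$ follow from (\ref{Hellinger}). The limit $1/2$ follows
  from the central limit theorem and the uniform integrability just
  shown. The identity $\psi(y)/y+\log y=\E\log(\Pi_y+1)$ gives
  (\ref{SmallY}) and continuity.

  Differentiating $\psi(y)=\E[\Pi_y\log\Pi_y]-y\log y$ twice, we obtain
  \begin{align}
    ye^y\psi''(y)=-1+\sum_{j\ge1}\frac{y^j}{j!}
    \left(j\int_{-1}^1\frac{1-|t|}{j+t}\,dt-1\right).
  \end{align}
  Each bracket is positive by the Jensen inequality. So $\psi$ is
  strictly concave up to some point and strictly convex after it. Being
  bounded, it strictly decreases on the convex part. As $\psi(0)=0$ and
  $\psi\ge0$, the last claim follows.
\end{IEEEproof}

Thus $\psi^*(y)=\psi(\min(y,c_0))$ is a concave nondecreasing majorant
of $\psi$.

\begin{lemma}
  \label{lemTable}
  Let two sets of size $t\ge1$ be colored with at most $q+1$ colors,
  with color classes of sizes $R_a$ and $K_b$, respectively. For a
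  uniformly random bijection from the first set to the second, let
  $N_{ab}$ count the elements of color $a$ that are sent to color $b$.
  Put $y_{ab}=R_aK_b/t$ and $G=\sum_{a,b}d(N_{ab},y_{ab})$. Then
  \begin{align}
    \log\E e^{\lambda G}\le\frac{C\lambda}{1-\lambda},
    \qquad0\le\lambda<1.
  \end{align}
\end{lemma}

\begin{IEEEproof}
  A table with the given margins has probability
  \begin{align}
    \frac{\prod_aR_a!\prod_bK_b!}{t!\prod_{a,b}N_{ab}!}
    =e^{-G}\,\frac{\prod_as(R_a)\prod_bs(K_b)}{s(t)\prod_{a,b}s(N_{ab})}.
  \end{align}
  Let $a_0$ and $b_0$ maximize $R_a$ and $K_b$. As
  $R_a\le(q+1)y_{ab_0}$, inequality (\ref{Hellinger}) gives
  $s(R_a)\le C(1+\sqrt G)s(N_{ab_0})$ for every $a$. Likewise,
  $s(K_b)\le C(1+\sqrt G)s(N_{a_0b})$ for $b\ne b_0$, and
  $s(K_{b_0})\le Cs(t)$. The probability is therefore at most
  \begin{align}
    C(1+\sqrt G)^{2q+1}e^{-G}\prod_{a\ne a_0,\,b\ne b_0}\frac{1}{s(N_{ab})}.
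  \end{align}
  The cells in this product determine the table. Put
  $\delta=(1-\lambda)/2$. We use
  $(1+\sqrt G)^{2q+1}e^{-\delta G}\le C\delta^{-q-1}$ and sum over each
  of these cells by (\ref{Lattice}), which gives
  $\E e^{\lambda G}\le(C/\delta)^C$. This proves the claim for
  $\lambda\ge1/2$. For smaller $\lambda$, apply
  $\E e^{\lambda G}\le(\E e^{G/2})^{2\lambda}$.
\end{IEEEproof}

The third lemma is responsible for the change of the constant in case
(c). Let $\A=\X\cup\{\#\}$, where $\#$ is a new symbol.

\begin{lemma}
  \label{lemFlat}
  Fix $\epsilon>0$ and $B>1$. Let $k\to\infty$ and
  $M=\gamma q^k$ with $\gamma\ge k^{1+\epsilon}$. For each $k$, let $p$
  be the law of a stationary process over $\A$ with $p(\#)=1/M$.
  Suppose that any two adjacent blocks of total length at most $k$ have
  mutual information at most $2/\gamma$. Then only $o(q^k)$ words
  $w\in\X^k$ satisfy $1/B\le Mp(w)\le B$.
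\end{lemma}

\begin{IEEEproof}
  For $w\in\X^\ell$, put $f(w)=q^\ell p(w)$ and
  $g(w)=\prod_{t=1}^\ell qp(w_t)$. Let $Y$ be uniform on $\X^k$. Fix an
  integer $\kappa>1+1/\epsilon$, cut $Y$ into consecutive pieces
  $Y^{(1)},\dots,Y^{(\kappa)}$ whose lengths differ by at most one, and
  put $\nu=\gamma\prod_if(Y^{(i)})$.

  If a block of length at most $k$ is cut into $j$ pieces then, by the
  chain rule, the divergence of its law from the product of the laws of
  the pieces is at most $2j/\gamma$. We write this divergence as a sum
  of values of $d$ and drop the words that contain $\#$. This gives
  \begin{align}
    \label{Coarse}
    \E d(\gamma f(Y),\nu)&\le2\kappa,
    \\
    \label{Fine}
    \E\left(\sqrt{f(Y_1^\ell)}-\sqrt{g(Y_1^\ell)}\right)^2&\le2k/\gamma,
    \qquad\ell\le k.
  \end{align}

  Suppose that $P(1/B\le\gamma f(Y)\le B)\ge2\delta>0$ along a
  subsequence. Uniformly in $x\in[1/B,B]$, we have $d(x,y)\to\infty$ as
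  $y\to0$ or $y\to\infty$. So by (\ref{Coarse}) and the Markov
  inequality, there is a constant $K$ such that
  $P(1/K\le\nu\le K)\ge\delta$. On this event, some factor $f(Y^{(i)})$
  is at least $(K\gamma)^{-1/\kappa}$. We select an index $i$ for which
  this happens with probability at least $\delta/\kappa$, and fix the
  other pieces suitably. Denoting by $\ell$ the length of $Y^{(i)}$, we
  obtain a number $y\ge(K\gamma)^{-1/\kappa}$ such that
  \begin{align}
    P\left(y\le f(Y_1^\ell)\le K^2y\right)\ge\delta/\kappa.
  \end{align}
  The choice of $\kappa$ ensures $k/(\gamma y)\to0$. Hence
  (\ref{Fine}) implies, for large $k$,
  \begin{align}
    \label{Atom}
    P\left(y/4\le g(Y_1^\ell)\le4K^2y\right)\ge\delta/(2\kappa).
  \end{align}

  In particular, $p(a)>0$ for all $a\in\X$, since otherwise
  $P(g(Y_1^\ell)>0)\to0$. Take distinct $a,b\in\X$ and suppose that
  $\tau=|\log(p(a)/p(b))|>0$. Condition on the set of positions of
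  $Y_1^\ell$ that carry $a$ or $b$, and on all other letters. With
  probability $1-o(1)$, this set has at least $\ell/q$ elements. Then
  $\log g(Y_1^\ell)$ is a constant plus $\tau$ times a symmetric
  binomial variable whose atoms are $O(k^{-1/2})$. So the left side of
  (\ref{Atom}) is at most $o(1)+O((1+1/\tau)k^{-1/2})$, which forces
  $\tau=O(k^{-1/2})$.

  Since the numbers $qp(a)$, $a\in\X$, have average $1-1/M$, it follows
  that $qp(a)=1+O(k^{-1/2})$ and that $\log g(Y)$ has bounded mean and
  variance. By (\ref{Fine}) with $\ell=k$, the variable $f(Y)$ is
  bounded away from zero in probability. Thus $\gamma f(Y)\to\infty$ in
  probability, a contradiction.
\end{IEEEproof}

\subsection{A random permutation}

Put $M=n+1$ and fix letter counts $(n_a)_{a\in\X}$ with sum $n$. Label
the points $i\in\{0,\dots,n\}$ by $\alpha(i)\in\A$ so that
$\alpha(0)=\#$ and each $a\in\X$ is used $n_a$ times. For a uniformly
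random permutation $\pi$ of these points, define
\begin{align}
  W_j(i)&=\alpha(i)\alpha(\pi i)\cdots\alpha(\pi^{j-1}i),
  \\
  N(w)&=|\{i:W_{|w|}(i)=w\}|,
  \\
  S_j&=-\sum_{w\in\A^j}N(w)\log\frac{N(w)}{M}.
\end{align}
We have $\sum_aN(au)=\sum_aN(ua)=N(u)$. The symbol $\#$ appears exactly
once at each position among the words $W_j(i)$. So at most $j$ words of
length $j$ contain $\#$ and have a positive count.

For $j\ge1$, let $\F_j$ be the algebra generated by $(W_j(i))_i$. A
permutation produces a given realization of $(W_j(i))_i$ if and only if
it maps
\begin{align}
  \label{Sets}
  \{i:W_j(i)\in\A u\}\quad\text{onto}\quad\{i:W_j(i)\in u\A\}
\end{align}
for each $u\in\A^{j-1}$. Necessity is clear, and sufficiency follows by
induction on the position of a letter. Consequently, \emph{given
$\F_j$, the restrictions $\pi_u$ of $\pi$ to the sets (\ref{Sets}) are
independent uniform bijections}.

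We first relate this model to $Z(n,k)$. If $\pi$ is a single cycle,
which has probability $1/M$, then
$x=\alpha(\pi0)\cdots\alpha(\pi^n0)$ is uniform among the words with
letter counts $(n_a)$. In that case, $N$ counts the cyclic subwords of
$x\#$. Exactly $k$ of its $k$-blocks contain $\#$ and they are distinct,
so
\begin{align}
  \label{Sentinel}
  S_k=(M-k)\hat H(k,x)+(M-k)\log\frac{M}{M-k}+k\log M
  \le n\hat H(k,x)+k+k\log M.
\end{align}
We also have
\begin{align}
  \label{Cycle}
  P(\pi\text{ is a single cycle}\,|\,\F_k)\le(q+1)^{k-1}/M.
\end{align}
To see this, choose $u\in\A^{k-1}$ with $N(u)\ge M(q+1)^{1-k}$ and fix
all restrictions other than $\pi_u$. The first-return permutation of
$\pi$ on the domain of $\pi_u$ is $\pi_u$ followed by a fixed
bijection. It is therefore uniform, and it is a single cycle with
probability $1/N(u)$. This event is necessary for $\pi$ to be a single
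cycle, which proves (\ref{Cycle}).

Put $V=S_1-S_k/k$. By (\ref{Sentinel}), (\ref{Cycle}), and
$Me^{-S_1}\le\prod_a(n_a/n)^{n_a}$, the words with letter counts
$(n_a)$ contribute to $Z(n,k)$ at most
\begin{align}
  \frac{n!}{\prod_an_a!}\,eM^2\,
  \E\left[e^{-S_k/k}\mathbf{1}\{\pi\text{ is a single cycle}\}\right]
  \le e(q+1)^{k-1}\frac{s(n)}{\prod_as(n_a)}\,\E e^V.
\end{align}
The largest $s(n_a)$ cancels $s(n)$ up to a constant, and
$\sum_{i\le n}1/s(i)\le C\sqrt n$. Summing over the letter counts, we
obtain
\begin{align}
  \label{Reduction}
  \log Z(n,k)\le\frac{q-1}{2}\log n+Ck+\max_{(n_a)}\log\E e^V.
\end{align}

Next, define
\begin{align}
  G_u=\sum_{a,b\in\A}N(aub)\log\frac{N(aub)N(u)}{N(au)N(ub)},
  \qquad
  F_j=\sum_{u\in\A^{j-1}}G_u=2S_j-S_{j-1}-S_{j+1}.
\end{align}
Summation by parts gives $kV=\sum_{j=1}^{k-1}(k-j)F_j$. For
$u\in\A^{j-1}$, the variables $G_u$ are $\F_{j+1}$-measurable. Given
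$\F_j$, they are independent and of the form considered in Lemma
\ref{lemTable}. At most $q^{j-1}+j-1\le q^j$ of them have $N(u)>0$.
Conditioning successively, we get
\begin{align}
  \label{Levels}
  \log\E\exp\left(\sum_{j=1}^{k-1}\lambda_jF_j\right)
  \le C\sum_{j=1}^{k-1}\frac{q^j\lambda_j}{1-\lambda_j},
  \qquad0\le\lambda_j<1.
\end{align}
For $\lambda_j=1-j/k$, the right side is
$C\sum_jq^j(k-j)/j\le Cq^k/k$. Together with (\ref{Reduction}), this
proves (\ref{Uniform}).

\subsection{The longest blocks}

From now on, $k\to\infty$ and the error terms are uniform in $n$ and
$(n_a)$. Put
\begin{align}
  r=\left\lfloor\tfrac12\log_{q+1}k\right\rfloor,\qquad
  m=k-r,\qquad
  \Delta=r(q+1)^{r+1}=O(\sqrt k\log k).
\end{align}
For $w\in\A^k$ and $1\le i\le r$, let $u_i=w_{i+1}^{i+m-1}$, and define
\begin{align}
  \mu(w)=N(w_1^m)\prod_{i=1}^r\frac{N(w_{i+1}^{i+m})}{N(u_i)},
\end{align}
with $\mu(w)=0$ if one of these counts vanishes. Then $\mu/M$ is the
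$k$-block law of the stationary Markov chain $p$ of order $m-1$ whose
$m$-block law is $N/M$. The function $\mu$ is $\F_m$-measurable, and
\begin{align}
  T:=\sum_{j=m}^{k-1}(k-j)F_j=S_m+r(S_m-S_{m-1})-S_k
  =\sum_{w\in\A^k}d(N(w),\mu(w)).
\end{align}
We claim that
\begin{align}
  \label{Top}
  \log\E\left[e^{T/k}\,\middle|\,\F_m\right]\le\frac{\Psi+o(q^k)}{k},
  \qquad\text{where}\quad\Psi=\sum_{w\in\X^k}\psi(\mu(w)).
\end{align}
Call $w$ \emph{regular} if $u_1,\dots,u_r$ are distinct, and write
$T=T'+T''$ for the sums over the regular and the irregular words. Until
(\ref{Top}) is proved, we argue conditionally on $\F_m$.

\emph{Regular words.} Let $w$ be regular with $\mu(w)>0$. Define
\begin{align}
  B_0=\{i:W_m(i)=w_1^m\},\qquad
  B_j=\pi(B_{j-1})\cap\{i:W_m(i)=w_{j+1}^{j+m}\}.
\end{align}
Then $N(w)=|B_r|$, and step $j$ uses only $\pi_{u_j}$. By regularity,
$\pi_{u_j}$ is independent of the earlier steps. So $|B_j|$ counts the
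successes in $|B_{j-1}|$ draws without replacement from a population
with success fraction $N(w_{j+1}^{j+m})/N(u_j)$.

By Hoeffding's theorem \cite[Theorem 4]{Hoeffding}, drawing with
replacement instead cannot decrease the expectation of a convex function
of this count. Moreover, if $\phi$ is convex then
$b\mapsto\E\phi(\mathrm{Bin}(b,\theta))$ is convex, since its second
difference is $\theta^2$ times an average of second differences of
$\phi$. Applying these two facts for $j=r,\dots,1$, we find that $N(w)$
is dominated in the convex order by a binomial variable with mean
$\mu(w)$. That variable is in turn dominated by $\Pi_{\mu(w)}$.
Therefore (\ref{PoissonMoment}) gives
\begin{align}
  \label{Single}
  \log\E\left[e^{\lambda d(N(w),\mu(w))}\,\middle|\,\F_m\right]
  \le\lambda\psi(\mu(w))+C\lambda^2,\qquad0\le\lambda\le1/4.
\end{align}

We now use Finner's inequality \cite{Finner}. It states that if
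$f_w\ge0$ are functions of independent variables and each variable is
an argument of at most $\Delta$ of the functions, then
$\E\prod_wf_w\le\prod_w(\E f_w^\Delta)^{1/\Delta}$. In our case, each
$\pi_u$ is an argument of at most $\Delta$ counts $N(w)$. Words with
$\mu(w)=0$ contribute nothing to $T$. At most $m(r+1)(q+1)^r=k^{O(1)}$
words contain $\#$ and have $\mu(w)>0$. Taking $\lambda=2\Delta/k$ in
(\ref{Single}), we obtain
\begin{align}
  \label{Regular}
  \log\E\left[e^{2T'/k}\,\middle|\,\F_m\right]
  \le\frac{2\Psi}{k}+\frac{C\Delta q^k}{k^2}+k^{O(1)}.
\end{align}

\emph{Irregular words.} If $u_i=u_j$ with $i<j$ then $w$ is determined
by $i$, $j$, and the $r+1$ letters outside the occurrence $u_j$. So
there are only $k^{O(1)}$ irregular words. Let $P_z(b)=N(zb)/N(z)$, let
$\bar z$ be the suffix of $z$ of length $m-1$, and let $D$ denote the
Kullback--Leibler divergence. Terms with $N(z)=0$ are omitted below. For
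$v\in\A^m$, the chain rule gives
\begin{align}
  \label{Chain}
  \sum_{w\in v\A^r}d(N(w),\mu(w))
  =\sum_{j=m}^{k-1}\ \sum_{z\in v\A^{j-m}}N(z)D(P_z\|P_{\bar z}).
\end{align}
For $|u|\ge m-1$, we have
$\sum_aN(au)D(P_{au}\|P_{\bar u})=G_u+N(u)D(P_u\|P_{\bar u})$. By
induction on $j$, it follows that for every $\sigma\in\A^{m-1}$,
\begin{align}
  \label{Telescope}
  \sum_{z\in\A^j:\ \bar z=\sigma}N(z)D(P_z\|P_\sigma)
  =\sum_{m-1\le|u|<j:\ \bar u=\sigma}G_u.
\end{align}
Let $\mathcal S$ be the set of suffixes $\bar z$ that appear in
(\ref{Chain}) when $v$ is a prefix of an irregular word. Let
$\mathcal U$ be the set of words $u$ with $m-1\le|u|\le k-2$ and
$\bar u\in\mathcal S$. Both sets are deterministic and have size
$k^{O(1)}$. All terms in (\ref{Chain}) and (\ref{Telescope}) are
nonnegative, so $T''\le r\sum_{u\in\mathcal U}G_u$. As $2r/k\le1/2$,
Lemma \ref{lemTable} and successive conditioning yield
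\begin{align}
  \label{Irregular}
  \log\E\left[e^{2T''/k}\,\middle|\,\F_m\right]\le C|\mathcal U|=k^{O(1)}.
\end{align}
Claim (\ref{Top}) follows from (\ref{Regular}), (\ref{Irregular}), and
the Cauchy--Schwarz inequality.

\subsection{Completion of the upper bounds}

The shorter blocks leave room for a penalty term. Put
\begin{align}
  J=\sum_{j=1}^{m-1}\min(j,k-j)F_j,
  \qquad
  \lambda_j=\frac{k-j+\frac12\min(j,k-j)}{k}.
\end{align}
Then $V=\sum_{j<m}\lambda_jF_j+(T-J/2)/k$ and
$\lambda_j/(1-\lambda_j)\le3(k-j)/j$. By (\ref{Levels}),
\begin{align}
  \log\E\exp\left(\sum_{j<m}\lambda_jF_j\right)
  \le\frac{Crq^{k-r}}{k}=o\left(\frac{q^k}{k}\right).
\end{align}
Combining this with (\ref{Reduction}) and (\ref{Top}), we arrive at
\begin{align}
  \label{Master}
  \log Z(n,k)\le\frac{q-1}{2}\log n+\frac{\max(\Psi-J/2)+o(q^k)}{k},
\end{align}
where the maximum is over all letter counts and permutations.

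Since $J\ge0$ and $\sum_w\mu(w)=M$, the Jensen inequality gives
$\Psi-J/2\le q^k\psi^*(M/q^k)$. Hence, for all $n\ge k$,
\begin{align}
  \label{UpperAB}
  \log Z(n,k)\le\left(\psi^*(c)+o(1)\right)\frac{q^k}{k}+\frac{q-1}{2}\log n.
\end{align}
This is the upper bound in (b), in the last sentence of the theorem, and
in (a) when $c$ is bounded away from zero.

Consider case (c). If $J>2q^k$ then $\Psi-J/2<0$, so assume
$J\le2q^k$. The negated second differences of the block entropy of the
chain $p$ equal $F_j/M$ for $j<m$ and vanish for $j\ge m$. The mutual
information between two adjacent blocks of total length at most $k$ is
a linear combination of these numbers, in which the $j$th coefficient
lies between $0$ and $\min(j,k-j)$. It is therefore at most
$J/M\le2q^k/M$. Lemma \ref{lemFlat} applies and gives, for each fixed
$B$,
\begin{align}
  \Psi\le q^k\sup_{y\notin[1/B,B]}\psi(y)+o(q^k).
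\end{align}
The error is uniform, since the lemma holds for every sequence of
chains. The supremum tends to $1/2$ as $B\to\infty$, so (\ref{Master})
becomes
\begin{align}
  \label{UpperC}
  \log Z(n,k)\le\left(\frac12+o(1)\right)\frac{q^k}{k}+\frac{q-1}{2}\log n.
\end{align}

By passing to subsequences, it remains to treat $c\to0$. Fix an integer
$j\ge1$ and put $k'=\lceil\log_qn\rceil+j$. Then $k'\le k$ eventually,
and $c'=n/q^{k'}\in(q^{-j-1},q^{-j}]$. We use
$H(X_1^k|\I)\ge H(X_1^{k'}|\I)$ and $H(X_1^n)\le n\log q$, followed by
(\ref{UpperAB}) for $k'$ and by (\ref{SmallY}). This gives
\begin{align}
  \frac kn\Lambda(n,k)\le(k-k')\log q+\frac{k'}{n}\Lambda(n,k')
  \le-\log c+q^{-j}+o(1).
\end{align}
As $j$ is arbitrary and $\psi(c)/c=-\log c+o(1)$, the upper bound in
(a) follows.

\section{Proof of Theorem \ref{theoMain}: Lower Bounds}
\label{secLower}

Let $Y=(Y_t)_{t\in\mathbb{Z}/n\mathbb{Z}}$ be a random cyclic word over
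$\X$ whose law is invariant under rotations. In this section, $N(w)$
counts the cyclic occurrences of $w\in\X^k$ in $Y$, and $p$ is the law
of $Y_1^k$. The periodic repetition of $Y$ is a stationary process. Its
ergodic components are the uniform distributions on periodic orbits,
and their $k$-block laws are $N/n$. Therefore
\begin{align}
  \label{Periodic}
  \Lambda(n,k)\ge H(Y)-\frac nk\E H(N/n)
  =H(Y)-\frac nkH(p)+\frac{\Gamma}{k},
\end{align}
where
\begin{align}
  \Gamma=n\left[H(p)-\E H(N/n)\right]=\sum_{w\in\X^k}\E d(N(w),np(w)).
\end{align}

\begin{lemma}
  \label{lemStein}
  Let $k\to\infty$, $n\ge10k$, and $1\le\ell\le C\log k$. Suppose that
  $P(Y_t=a)\le2/3$ for all $a$, and that the restrictions of $Y$ to any
  two sets at cyclic distance at least $\ell$ are independent. Then,
  uniformly in $n$ and $Y$,
  \begin{align}
    \Gamma\ge\sum_{w\in\X^k}\psi(np(w))-o(q^k).
  \end{align}
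\end{lemma}

\begin{IEEEproof}
  At most $2q^{k/2}$ words have a period not exceeding $k/2$, and we
  may discard them. Take any other $w$ with $y=np(w)>0$, and let $I_t$
  indicate an occurrence of $w$ at position $t$. Then $I_t$ is
  independent of the family of all $I_s$ with cyclic distance
  $|s-t|\ge2k$. The Chen--Stein bound \cite[Theorem 1]{Arratia} states
  that the total variation distance between $N(w)=\sum_tI_t$ and
  $\Pi_y$ is at most
  \begin{align}
    \label{Stein}
    \frac1y\sum_t\left(\sum_{|s-t|<2k}\E I_t\,\E I_s
    +\sum_{0<|s-t|<2k}\E I_tI_s\right).
  \end{align}
  We have $I_tI_s=0$ for $0<|s-t|\le k/2$. If $k/2<|s-t|<2k$ then the
  window at $s$ contains at least $k/(3\ell)$ positions that are at
  distance at least $\ell$ from each other and from the window at $t$.
  So $\E I_tI_s\le\eta p(w)$ with $\eta=(2/3)^{k/(3\ell)}$, and
  similarly $p(w)\le\eta$. Thus (\ref{Stein}) is at most
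  $8k\eta=o(1)$. Truncating $d$ at a level $K$ and using Lemma
  \ref{lemPoisson}, we get
  \begin{align}
    \E d(N(w),y)\ge\psi(y)-Ce^{-K/4}-8Kk\eta.
  \end{align}
  The claim follows, since $K$ is arbitrary.
\end{IEEEproof}

We apply (\ref{Periodic}) to three examples.

\emph{A uniform word.} If $Y$ is uniform and $c$ is bounded away from
zero, Lemma \ref{lemStein} gives
\begin{align}
  \label{GammaUniform}
  \Gamma\ge\left(\psi(c)-o(1)\right)q^k.
\end{align}
As $H(Y)=(n/k)H(p)$, this is the lower bound in (a). If $c\to0$, we use
$H(N/n)\le\log n$ instead and obtain $(k/n)\Lambda(n,k)\ge-\log c$,
which suffices by (\ref{SmallY}).

\emph{A word with a random marginal.} Let $c\ge c_0$. Choose $q-1$
coordinates of a probability vector $\theta$ independently and uniformly
from $[1/q-k^{-2},1/q+k^{-2}]$. Given $\theta$, let $Y$ be IID with
marginal $\theta$. Every $k$-block then has conditional expected count
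$c(1+O(1/k))$. Lemma \ref{lemStein}, applied given $\theta$, yields
\begin{align}
  \frac nk\E H(N/n)\le n\E H(\theta)-\left(\psi(c)-o(1)\right)\frac{q^k}{k}.
\end{align}
On the other hand, $H(Y)=n\E H(\theta)+I(\theta;Y)$. The letter
frequencies estimate each coordinate of $\theta$ with mean square error
at most $1/n$. The Gaussian bound on differential entropy thus gives
\begin{align}
  I(\theta;Y)\ge(q-1)\left[\log\frac{2}{k^2}-\frac12\log\frac{2\pi e}{n}\right]
  =\frac{q-1}{2}\log n-O(\log k).
\end{align}
Since $\psi(c)\ge1/2$, we obtain the lower bounds in (c) and in the last
sentence of the theorem.

\emph{A word with sparse runs.} Assume (b), and denote one of the
letters by $0$. Put
\begin{align}
  \ell=\lceil2\log_qk\rceil,\qquad\rho=1-(c_0/c)^{1/k}.
\end{align}
For large $k$, we have $0\le\rho\le(\log k)/k$. Let $\xi_t$ be Bernoulli
variables with mean $\rho$ and let $U_t$ be uniform letters, all
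independent. Define
\begin{align}
  \label{Runs}
  X'_t=
  \begin{cases}
    0&\text{if }\xi_s=1\text{ for some }t-\ell<s\le t,\\
    U_t&\text{otherwise}.
  \end{cases}
\end{align}
So $\xi_s=1$ starts a run of $\ell$ zeros at $s$. With
$t\in\mathbb{Z}$, formula (\ref{Runs}) defines a finitely dependent,
hence ergodic, process $X'$. Let $h'$ be its entropy rate. With
$t\in\mathbb{Z}/n\mathbb{Z}$, the same formula defines our word $Y$. It
satisfies the assumptions of Lemma \ref{lemStein}, and $Y_1^{n-\ell}$
has the same law as $(X'_1,\dots,X'_{n-\ell})$.

Given $\xi_{1-\ell}^0$, the block $(X'_1,\dots,X'_k)$ is independent of
$(X'_t)_{t\le0}$. Hence
\begin{align}
  \label{Cost}
  kh'\ge H(p)-\ell H(\xi_0)
  =H(p)-O\left(\frac{\log^3k}{k}\right)=H(p)-o\left(\frac1c\right).
\end{align}

Let $z=\lceil\frac14\log_qk\rceil$. All but a fraction
$kq^{-\ell}+2q^{-z}=o(1)$ of the words $w\in\X^k$ avoid $0^\ell$ and
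neither begin nor end with $0^z$. If $Y_1^k$ equals such a word then no
run starts in $[1,k-\ell+1]$. The runs that overlap the ends of the
window have at most $2\ell$ possible starting points, and together they
cover fewer than $2z$ of its positions. Consequently,
\begin{align}
  (1-\rho)^{k+\ell}\le q^kp(w)
  \le(1-\rho)^{k-\ell}\left(1+2\ell\rho q^{2z}\right).
\end{align}
Since $\ell\rho q^{2z}\to0$ and $(1-\rho)^k=c_0/c$, we have
$np(w)=c_0+o(1)$ uniformly for these words. By Lemma \ref{lemStein},
\begin{align}
  \label{GammaRuns}
  \Gamma\ge\left(\psi(c_0)-o(1)\right)q^k.
\end{align}
Finally, $H(Y)\ge(n-\ell)h'\ge(n/k)H(p)-o(q^k/k)$ by (\ref{Cost}).
Inserting this and (\ref{GammaRuns}) into (\ref{Periodic}) gives the
lower bound in (b). The proof of Theorem \ref{theoMain} is complete.

\section{Proof of Theorem \ref{theoEstimator}}
\label{secEstimator}

By passing to subsequences, we may assume that $c$ either tends to zero
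or is bounded away from zero.

We begin with the plug-in estimator. From (\ref{Basic}) and
$nh\le H(X_1^n)$, every stationary process satisfies
\begin{align}
  \label{Sandwich}
  h-\frac{\log Z(n,k)}{n}\le\frac{\E\hat H(k,X_1^n)}{k}\le\frac{H(k)}{k}.
\end{align}
If $c$ is bounded away from zero then (\ref{UpperAB}), (\ref{UpperC}),
and Theorem \ref{theoMain} show that $\log Z(n,k)\sim\Lambda(n,k)$. If
$c\to0$, put $k'=\lfloor\log_qn\rfloor$ and $n'=n-k+k'\ge n/2$. Passing
to a marginal of the empirical distribution gives
$\hat H(k,X_1^n)\ge\hat H(k',X_1^{n'})$. We apply (\ref{Sandwich}) and
(\ref{Uniform}) to $(n',k')$ and obtain
\begin{align}
  kh-\E\hat H(k,X_1^n)\le(k-k')\log q+\frac{k'}{n'}\log Z(n',k')
  \le-\log c+O(1).
\end{align}
In both situations,
$\beta(\hat H(k,\cdot)/k)\le(1+o(1))\Lambda(n,k)/n$.

Now let $L$ be arbitrary, and let $\beta_+$ be the second supremum in
the definition of $\beta(L)$. Take a stationary ergodic process $X'$
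with entropy rate $h'$. Let $Y$ be a rotation-invariant cyclic word of
length $n'\ge n$ such that $Y_1^n$ has the law of $(X'_1,\dots,X'_n)$.
We use the notation of Section \ref{secLower} with $n'$ in place of $n$.
Given the orbit of $Y$, its periodic repetition is a stationary ergodic
process with $k$-block law $N/n'$. Averaging over the orbits, we get
$\E L(Y_1^n)\le\beta_++\E H(N/n')/k$. The left side is also the
expectation of $L$ for $X'$. Therefore
\begin{align}
  \label{Minimax}
  \beta(L)\ge h'-\frac{\E H(N/n')}{k}
  =h'-\frac{H(p)}{k}+\frac{\Gamma}{kn'}.
\end{align}

In cases (a) and (c), we take $X'$ IID uniform and $n'=n$. If $c$ is
bounded away from zero, (\ref{GammaUniform}) gives
$\beta(L)\ge(\psi(c)-o(1))q^k/(kn)$. If $c\to0$, the bound
$H(N/n)\le\log n$ gives $\beta(L)\ge-(\log c)/k$. In case (b), we take
$X'$ from (\ref{Runs}) and $n'=n+\ell$. Estimate (\ref{GammaRuns})
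remains valid since $n'/n\to1$, so (\ref{Cost}) and (\ref{Minimax}) give
$\beta(L)\ge(\psi(c_0)-o(1))q^k/(kn)$. By Theorem \ref{theoMain} and the
assumption $\log n=o(q^k/k)$, each of these bounds equals
$(1-o(1))\Lambda(n,k)/n$. None of them depends on $L$, which completes
the proof.

\end{document}
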